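\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\ii}{\mathrm i}

\title{Unbounded wave amplitude in the exponentially stabilized KdV--KdV system with time-varying delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an interval of length $L<\sqrt3\pi$, small solutions of the KdV--KdV system with boundary damping and a weaker time-varying delayed feedback are known to decay exponentially in the $L^2$ energy. We show that the exponent $2$ is optimal. Fix $p\in(2,\infty]$, and let the delayed gain be smaller than the damping gain but close enough to it, depending on $p$. For an open dense set of small data, which contains smooth compactly supported data, we construct a smooth nonincreasing delay, depending on the datum, for which the energy decays exponentially while the $L^p$ norm of the surface elevation grows exponentially along a sequence of times. Conversely, for small smooth compactly supported data the amplitude decays exponentially if the derivative of the delay is uniformly continuous, or if the delayed gain is small enough.
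\end{abstract}

\section{Introduction}

Capistrano--Filho, Chentouf, Gonzalez Martinez and Mu\~noz \cite{Src} recently proved that small solutions of the KdV--KdV system with a time-varying boundary delay have exponentially decaying energy, extending their linear result \cite{CCGM}. The energy controls the surface elevation only in $L^2$. Without delay more is true: at noncritical lengths, small solutions decay in $H^1$, and hence uniformly \cite[Theorem 1.2]{CPR}. One might expect the height of the waves to decay in the delayed problem too, at least for smooth data and smooth delays. The present note shows that this can fail under the hypotheses of \cite{Src}.

Delays are known to destabilize boundary feedbacks \cite{DLP,NP}, and a time-varying delay can do so even when all its frozen values are harmless \cite{Lou}. Conditions that preserve the decay of the energy go back to \cite{NP,NVF}. The closest earlier examples concern difference equations and hyperbolic systems, whose stability under time-varying delays can depend on the norm \cite{CN,MM}. For the scalar equation $x(t)=\rho x(t-\tau(t))$ with $|\rho|<1$ and a delay bounded above and away from zero, however, the supremum norm always decays. The growth found here needs dispersion as well as delay. It also differs from the dispersive blow-up of Bona and Saut \cite{BS}, in which the short waves that focus are already present in the initial datum.

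\subsection{Setting}

We consider the following boundary value problem for the KdV--KdV system of \cite{BCS}, with $t>0$ and $0<x<L$:
\begin{equation}\label{sys}
\begin{cases}
\eta_t+\omega_x+\omega_{xxx}+(\eta\omega)_x=0,\\
\omega_t+\eta_x+\eta_{xxx}+\omega\omega_x=0,\\
\eta(t,0)=\eta(t,L)=\eta_x(t,0)=\omega(t,0)=\omega(t,L)=0,\\
\omega_x(t,L)=-\alpha\eta_x(t,L)+\beta\eta_x(t-\tau(t),L),\\
(\eta,\omega)(0)=(\eta_0,\omega_0),\qquad \eta_x(\cdot,L)=h_0\ \text{ on }(-\tau(0),0).
\end{cases}
\end{equation}
The hypotheses of \cite{Src} are
\begin{gather}
\tau\in W^{2,\infty}_{\rm loc}([0,\infty)),\qquad 0<\tau_*\le\tau\le M,\qquad \dot\tau\le d,\qquad 0\le d<1,\label{tau}\\
\beta\ne0,\qquad(2\alpha-|\beta|)(1-d)>|\beta|.\label{gain}
\end{gather}
Nonincreasing delays are allowed, with $d=0$, and \eqref{gain} then reads $0<|\beta|<\alpha$.

We write $U=(\eta,\omega)$, $\nabla U=(\eta_x,\omega_x)$ and $a(t)=\eta_x(t,L)$. The function $a$ is extended by $h_0$ on $(-\tau(0),0)$ and by zero before that. The symbol $\|\cdot\|$ denotes an $L^2$ norm. Data $(\eta_0,\omega_0,h_0)$ belong to $\mathcal H=L^2(0,L)^2\times L^2(-\tau(0),0)$, and we call them \emph{smooth} if all three components are $C^\infty$ with compact support in the corresponding open intervals. The energy is
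\[
E(t)=\frac12\|U(t)\|^2+\frac{|\beta|}2\int_{t-\tau(t)}^ta(s)^2\,ds .
\]

\begin{theoremA}[{\cite[Theorem 1.3]{Src}}]
Assume \eqref{tau}, \eqref{gain} and $0<L<\sqrt3\pi$. There are $r,\zeta,\lambda>0$, depending only on $L,\alpha,\beta,d,M$, such that if $E(0)<r^2$, then \eqref{sys} has a unique global mild solution, and $E(t)\le\zeta E(0)e^{-\lambda t}$ for $t\ge0$.
\end{theoremA}

\subsection{Main results}

\begin{theorem}[Growth of the amplitude]\label{th:main}
Let $0<L<\sqrt3\pi$, $\alpha>0$ and $2<p\le\infty$. There is $\beta_0=\beta_0(L,\alpha,p)\in(0,\alpha)$ with the following property. Let $\beta_0\le|\beta|<\alpha$ and $0<\tau_*<M$, and let $r,\zeta,\lambda$ be given by Theorem A with $d=0$. There are $c>0$ and an open dense set $\mathcal O\subset L^2(0,L)^2\times L^2(-M,0)$, invariant under multiplication by nonzero scalars, such that for each datum in $\mathcal O$ with $E(0)<r^2$ there is a nonincreasing delay
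\[
\tau\in C^\infty([0,\infty);[\tau_*,M]),\qquad\tau(0)=M,
\]
for which the solution of \eqref{sys} satisfies $E(t)\le\zeta E(0)e^{-\lambda t}$ for all $t\geq0$, and
\begin{equation}\label{growth}
\|\eta(s_n)\|_{L^p(0,L)}\ge c\,E(0)^{1/2}e^{cs_n}
\end{equation}
along a sequence $s_n\to\infty$.
\end{theorem}

Since $\mathcal O$ is an open dense cone, it contains smooth data that are arbitrarily small in any given $C^m$ norm. The proof shows that one may even take $\eta_0=\omega_0=0$. The total variation of the delay is at most $M-\tau_*$, which is as small as we please. By Sobolev embedding, Theorem~\ref{th:main} also shows that for no $s>0$ do the hypotheses of Theorem A imply boundedness in $H^s(0,L)$, even for smooth data.

The second result identifies two features that any such example with smooth data must have.

\begin{theorem}[Decay of the amplitude]\label{th:pos}
There is an absolute constant $c_*>0$ with the following property. Under the assumptions of Theorem A, let the datum be smooth with $E(0)<r^2$, and assume that either
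\begin{enumerate}
\item[(i)] $\dot\tau$ is uniformly continuous on $[0,\infty)$, or
\item[(ii)] $|\beta|\le c_*\alpha\sqrt{1-d}$.
\end{enumerate}
Then $\|U(t)\|_{L^\infty(0,L)}\le Ce^{-\lambda t/20}$ for $t\ge0$, where $C$ may depend on the datum and the delay.
\end{theorem}

\begin{remark}[On the delay hypothesis]
Condition (i) holds if $\tau\in W^{2,\infty}(0,\infty)$, so the subscript ``loc'' in \eqref{tau} decides whether smooth solutions can become unbounded. We may also apply (i) to a delay that agrees with the one in Theorem~\ref{th:main} on $[0,T]$ and is eventually constant. For smooth data, the solution in Theorem~\ref{th:main} is therefore bounded on each bounded time interval.
\end{remark}

The construction rests on the following mechanism. A decreasing delay replays the boundary signal with some pieces skipped. Skipping a fraction $\ell$ of an oscillation near its zeros raises the frequency by a factor of about $1+\ell$, and takes only $O(\ell^2)$ of the energy away from the fundamental harmonic. The higher harmonics cross the interval faster, so they separate from the signal and can be skipped as well. Repetition carries the energy to arbitrarily high frequencies with little loss, and dispersion then focuses it. Stretching and recompressing a pulse by dispersion is the idea of chirped pulse amplification \cite{SM}. Coefficients that oscillate in resonance with increasing frequencies go back to the counterexamples of \cite{CDS}.

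Section~\ref{s2} studies the system with a prescribed boundary input. Section~\ref{s3} constructs the transfer to high frequencies for the linear input--output map. Sections~\ref{s4} and~\ref{s5} prove Theorems~\ref{th:main} and~\ref{th:pos}, and Section~\ref{s6} contains concluding remarks.

\section{The system with a boundary input}\label{s2}

For a time interval $I$, put $\|U\|_{\B(I)}=\sup_I\|U\|+\|\nabla U\|_{L^2(I;L^2)}$. Consider
\begin{equation}\label{open}
\begin{gathered}
\eta_t+\omega_x+\omega_{xxx}=f_1,\qquad\omega_t+\eta_x+\eta_{xxx}=f_2,\\
\omega_x(t,L)+\alpha a(t)=w(t),
\end{gathered}
\end{equation}
with the five homogeneous boundary conditions of \eqref{sys}, where $w\in L^2(I)$ and $f\in L^1(I;L^2)$. This problem is covered by \cite[Proposition 3.1]{Src}: take a constant delay longer than $I$, so that $w/\beta$ is a prescribed history. Solutions and their traces $a\in L^2(I)$ are limits of classical ones, and they satisfy
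\begin{align}
\Big[\frac12\|U\|^2\Big]_s^t&=\int_s^t\big(-\alpha a^2+aw+(U,f)\big),\label{id1}\\
\Big[\int_0^Lx\eta\omega\Big]_s^t&=\int_s^t\Big(\frac12\|U\|^2-\frac32\|\nabla U\|^2+\frac L2\big(a^2+(w-\alpha a)^2\big)\Big)\notag\\
&\qquad+\int_s^t\!\!\int_0^Lx(\omega f_1+\eta f_2).\label{id2}
\end{align}
Consequently, for $I=(s,s+T)$ with $T\le1$,
\begin{equation}\label{lin}
\|U\|_{\B(I)}+\|a\|_{L^2(I)}\le C\big(\|U(s)\|+\|w\|_{L^2(I)}+\|f\|_{L^1(I;L^2)}\big).
\end{equation}
A solution of \eqref{sys} solves \eqref{open} with $w=\beta a(t-\tau(t))$ and $f=-\N(U)$, where $\N(U)=((\eta\omega)_x,\omega\omega_x)$; see \cite[Remark 3.3]{Src}. By \cite[Lemma 4.1]{Src},
\begin{equation}\label{bil}
\|\N(U)-\N(V)\|_{L^1(I;L^2)}\le3T^{1/4}\big(\|U\|_{\B(I)}+\|V\|_{\B(I)}\big)\|U-V\|_{\B(I)}.
\end{equation}

Put $\varepsilon=E(0)^{1/2}<r$. The local theory \cite[Proposition 3.1, Theorem 4.2]{Src} bounds the left side of \eqref{lin} by $CE(s)^{1/2}$ on intervals of a fixed length, as long as $E(s)\le\zeta r^2$. With Theorem A this gives
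\begin{equation}\label{glob}
\|U\|_{\B(s,s+1)}\le C\varepsilon e^{-\lambda s/2},\qquad\|U\|_{\B(0,\infty)}+\|a\|_{L^2(\R)}\le C\varepsilon .
\end{equation}
The constant is the same for all delays satisfying \eqref{tau}.

Let $\K$ be the map $w\mapsto\alpha a$ for \eqref{open} with $f=0$, starting from rest. By \eqref{id1}, it extends to a causal, translation invariant contraction of $L^2(\R)$. We first show that $\K$ describes the nonlinear system on short time intervals.

\begin{lemma}\label{l:short}
Let $U$ be a solution given by Theorem A, with $U(s)\in H_0^1(0,L)^2$. Let $I=(s,s+T)$ with $T\le1$. Then
\[
\|\alpha a-\K(1_Iw)\|_{L^2(I)}\le C\big(T^{1/3}\|\nabla U(s)\|+T^{1/4}\varepsilon\big).
\]
\end{lemma}

\begin{proof}
For $V\in H_0^1$ and $0<\mu\le1$, cutting off and mollifying gives $V^\mu\in C_c^\infty(0,L)$ with
\begin{equation}\label{split}
\|V-V^\mu\|\le C\mu\|\nabla V\|,\qquad\|V^\mu\|_{H^j}\le C\mu^{1-j}\|\nabla V\|\quad(j=2,3).
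\end{equation}
Take $V=U(s)$. Subtract from $U$ the time-independent function $V^\mu$, and also the linear solution driven by $1_Iw$ from rest. The remainder solves \eqref{open} with zero input, and its trace is $a-\alpha^{-1}\K(1_Iw)$. By \eqref{lin}--\eqref{split}, the norm of this trace is at most $C(\mu+T\mu^{-2})\|\nabla V\|+CT^{1/4}\varepsilon^2$. Choose $\mu=T^{1/3}$.
\end{proof}

To describe $\K$ at high frequencies, set
\[
F(z)=\frac{\alpha(1+z)}{\alpha+1+(\alpha-1)z}.
\]
This function is holomorphic near the closed unit disc and bounded by $1$ on it. Moreover,
\[
F(1)=1,\qquad F'(1)=\frac1{2\alpha},\qquad F'(0)=\frac{2\alpha}{(\alpha+1)^2}\ne0 .
\]

\begin{lemma}\label{l:symbol}
The operator $\K$ is a Fourier multiplier, and its symbol equals $F\big(e^{\ii\pi/3-2\ii L\xi^{1/3}}\big)+o(1)$ as $\xi\to+\infty$.
\end{lemma}

\begin{proof}
Take $w\in C_c^\infty(0,\infty)$. Let $u$ and $v$ be the Laplace transforms of $\eta+\omega$ and $\eta-\omega$ at a point $s$ with $\operatorname{Re}s>0$. Both $u$ and $v(L-\cdot)$ solve
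\[
Y'''+Y'+sY=0,\qquad Y(0)=Y(L)=0 .
\]
For $s=\ii\xi$ with $\xi=\kappa^3-\kappa$ large, the characteristic roots are $\ii\kappa$ and $\mu_\pm=-\ii\kappa/2\pm\sqrt{3\kappa^2/4-1}$. The solutions are the multiples of
\[
Y=e^{\ii\kappa x}-c_1e^{\mu_-x}-c_2e^{\ii\kappa L}e^{\mu_+(x-L)},\qquad c_1,c_2=1+O(e^{-c\kappa}).
\]
Hence $\varrho:=Y'(0)/Y'(L)=e^{-\ii\pi/3-\ii\kappa L}+o(1)$. For $s$ near $\ii\xi$, the solution space remains one-dimensional and $\varrho$ is continuous in $s$.

We thus have $u'(0)=\varrho u'(L)$ and $v'(L)=\varrho v'(0)$. The condition $\eta_x(t,0)=0$ gives $v'(0)=-u'(0)$, so $v'(L)=zu'(L)$ with $z=-\varrho^2$. The Laplace transforms of $2a$ and $2w$ are therefore $(1+z)u'(L)$ and $\big(1-z+\alpha(1+z)\big)u'(L)$. The transfer function of $\K$ is $F(z)$. Let $s\to\ii\xi$ and use $\kappa=\xi^{1/3}+o(1)$.
\end{proof}

\section{Transfer of energy to high frequencies}\label{s3}

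In this section, signals are real functions in $L^2(\R)$, with scalar product $\langle\cdot,\cdot\rangle$. A \emph{time change} is a map $\phi:\R\to\R$ such that $\phi(t)-t$ is bounded and nondecreasing; jumps are allowed. Its \emph{size} is $\sup|\phi(t)-t|$. The operator $C_\phi b=b\circ\phi$ is a contraction of $L^2(\R)$. Time changes are closed under composition, and they represent the action of a nonincreasing delay.

Fix an even function $g\in C_c^\infty(-1,1)$ with $\int g=0$ and $\|g\|=1$. Write $g_k(t)=k^{3/2}g(k^3t)$.

\begin{proposition}\label{p:transfer}
For every $\delta>0$ there are $\Theta\ge2^{1/\delta}$, an integer $N\geq1$ and $C_0>0$, depending only on $L,\alpha,\delta$, with the following property. For all sufficiently large $k$ and every $b\in L^2(\R)$, there are time changes $\phi_1,\dots,\phi_N$ of size at most $C_0k^{-2}$ such that $\W=\K C_{\phi_N}\cdots\K C_{\phi_1}$ satisfies
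\[
|\langle\W b,g_{\Theta k}\rangle|\ge\Theta^{-\delta}|\langle b,g_k\rangle| .
\]
\end{proposition}

We take $(2L/3)^3$ as the unit of time throughout this section. This preserves the class of time changes and only dilates $g$. Let $D$ be the real unitary operator with symbol $e^{\ii\pi/3-3\ii\xi^{1/3}}$ for $\xi>0$. It represents one round trip across the interval. By Lemma~\ref{l:symbol}, the symbols of $\K$ and $F(D)$ differ by a function that vanishes at infinity.

For signals, $o(1)$ denotes a term whose $L^2$ norm tends to zero as $k\to\infty$, with all other parameters fixed. A \emph{word} is a product of operators $\K$ and $C_\phi$. A family of words indexed by $k$ is \emph{bounded} if the number and order of the factors are fixed and the time changes have size $O(k^{-2})$.

\subsection{Chirps and pulse trains}

For a real $B\in C_c^\infty(0,\infty)$, a real $j>0$ and $\vartheta\in\R$, define the chirp
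\[
e_{j,\vartheta}(t)=kj^{-1/2}B(k^2t/j)\cos\big(\vartheta-2j^{3/2}t^{-1/2}\big).
\]
Define $G\in C_c^\infty(0,\infty)$ by $\sqrt{3\pi}\,\sigma^{5/6}G(\sigma)=B(\sigma^{-2/3})$, and put
\[
f(t)=\int G(\sigma)\cos(\sigma t)\,d\sigma,\qquad f_k(t)=k^{3/2}f(k^3t).
\]
Then $\|f\|^2=\frac12\int B^2$. We claim that
\begin{equation}\label{sp}
e_{j,\vartheta}=\operatorname{Re}\,k^{3/2}\int G(\sigma)\,e^{\ii(k^3\sigma t-3jk\sigma^{1/3}+\vartheta-\pi/4)}\,d\sigma+o(1).
\end{equation}
Indeed, with $y=k^2t$, the phase $\sigma y-3j\sigma^{1/3}$ is stationary at $\sigma=(j/y)^{3/2}$. Its value there is $-2j^{3/2}y^{-1/2}$ and its second derivative is $\frac23j\sigma^{-5/3}$. Stationary phase gives \eqref{sp} with a pointwise remainder $O((1+|y|)^{-1})$, whose norm in $L^2(dt)$ is $O(1/k)$.

For integers $j\geq1$, put $\vartheta_j=j\pi/3+\pi/4$, $\Phi_j(t)=\vartheta_j-2j^{3/2}t^{-1/2}$ and $e_j=e_{j,\vartheta_j}$. Formula \eqref{sp} implies
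\begin{equation}\label{echo}
e_j=D^jf_k+o(1),\qquad D^le_{j,\vartheta}=e_{j+l,\vartheta+l\pi/3}+o(1)\quad(l\geq0),
\end{equation}
where the second identity holds for all real $j>0$. On chirps, on $f_k$ and on $g_k$, we may replace $\K^n$ by $F(D)^n$ with error $o(1)$.

Finally, the Riemann--Lebesgue lemma gives $\langle D^lg_k,f_k\rangle\to0$ for every integer $l\ne0$. Hence, for every absolutely convergent Laurent series $\Psi$ with real coefficients,
\begin{equation}\label{RL}
\langle\Psi(D)g_k,f_k\rangle\longrightarrow\frac{\langle g,f\rangle}{2\pi}\int_{-\pi}^\pi\Psi(e^{\ii s})\,ds .
\end{equation}
The same holds with $f$ in place of $g$.

Fix a real $A\in C_c^\infty(0,1/2)$ with $\int A^2=2$. For positive integers $R,m$, for $\theta\ge1$, and for a piecewise continuous $2\pi$-periodic function $\psi$, define a train of $R$ disjoint pulses by
\[
W_k[m,\theta,\psi](t)=k\sqrt{\frac\theta R}\sum_{i=0}^{R-1}A\big(\theta(k^2t-i)\big)\,\psi\big(\Phi_{m+i}(t+mk^{-2})\big).
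\]
Averaging the fast oscillation gives
\begin{equation}\label{norm}
\lim_{k\to\infty}\|W_k[m,\theta,\psi]\|^2=\frac1\pi\int_{-\pi}^\pi\psi^2 .
\end{equation}
We set $\nu=\lfloor R^{3/2}\rfloor$ and $W_k=W_k[\nu,1,\cos]$, so that $\|W_k\|\to1$.

\subsection{Raising the frequency}

The next lemma is the main step. The frequency increases at first order in $\ell$, while the loss is of second order.

\begin{lemma}\label{l:pump}
Let $0<\ell\le1/4$, $q=(1-\ell-\ell^2)^{-1}$ and $\theta=q^{1/3}$. There is a number $\gamma=1+O(\ell^2)$, depending only on $\ell$, and for each large $R$ there is a bounded family of words $\mathcal P_k$, such that
\[
\lim_{R\to\infty}\limsup_{k\to\infty}\|\mathcal P_kW_k-\gamma W_{\theta k}\|=0 .
\]
\end{lemma}

\begin{proof}
Write $X\approx Y$ if $\lim_R\limsup_k\|X-Y\|=0$. Put
\[
m=\lfloor\nu/\theta\rfloor,\qquad\mu=\nu-m,\qquad n=\lfloor2\alpha\mu\rfloor .
\]
For fixed $\ell$, these three integers are comparable to $R^{3/2}$.

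\medskip\noindent\textit{Step 1. Skipping the zeros.}
Define $\Pi(s)=\pi l+(1-\ell)(s-\pi l)$ when $l\in\mathbb Z$ and $-\pi/2\le s-\pi l<\pi/2$. This function has upward jumps, and $\Pi(s)-s$ is bounded. The function $\psi=\cos\circ\,\Pi$ is even and changes sign under translation by $\pi$. Thus $\psi(s)=\sum_{h\text{ odd}}c_h\cos hs$, with
\[
c_1=\frac2\pi\int_{-\pi/2}^{\pi/2}\cos((1-\ell)s)\cos s\,ds=1+\frac\ell2+O(\ell^2).
\]
We set $\gamma=c_1q^{-1/2}=1+O(\ell^2)$.

Let $k'=\theta k$ and $I_i=\{t:0\le\theta(k'^2t-i)\le1/2\}$ for $0\le i<R$. Define $\phi$ on $I_i$ by
\[
\Phi_{\nu+i}\big(\phi(t)+\nu k^{-2}\big)=\Pi\big(\Phi_{m+i}(t+mk'^{-2})\big)+2\pi l_i .
\]
The integer $l_i$ is chosen so that $\phi=ik^{-2}+O(k^{-3})$ at the left endpoint of $I_i$. Since $\Phi_j'(t)=(j/t)^{3/2}$, in the relevant ranges we have
\[
\Phi_{\nu+i}'=k^3(1+O(1/\nu)),\qquad\Phi_{m+i}'=qk^3(1+O(1/\nu)).
\]
Thus $\phi$ has upward jumps, and between them $\phi'=(1-\ell)q(1+O(1/\nu))>1$ for large $R$. Also,
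\begin{equation}\label{env}
k^2\phi(t)-i=\theta(k'^2t-i)+O(1/\nu+1/k)\quad\text{on }I_i .
\end{equation}

Extend $\phi$ with slope $1$ to the left of $I_0$, and with slope $1$ from the right end of each $I_i$ until the next interval, or until $+\infty$ if $i=R-1$. Across a gap, $k^2\phi$ increases by $\theta^{-2}(1-\frac1{2\theta})$. This is less than $1/2$, because $\theta^3>2\theta-1$. By \eqref{env}, the jump at the beginning of $I_{i+1}$ is therefore upward when $R$ and $k$ are large. So $\phi$ is a time change of size $O(k^{-2})$.

Since $A$ vanishes near $0$ and $1/2$, the function $C_\phi W_k$ vanishes outside the intervals $I_i$. On these intervals, \eqref{env} gives
\begin{equation}\label{st1}
C_\phi W_k\approx q^{-1/2}W_{k'}[m,\theta,\psi].
\end{equation}

In the remaining steps we write $k$ for $k'$. Let $\phi^*(t)=t$ for $t<0$ and $\phi^*(t)=t+\mu k^{-2}$ for $t\ge0$. We shall apply $C_{\phi^*}\K^n$ to each harmonic in \eqref{st1}. Put $S_jb=b(\cdot+jk^{-2})$.

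\medskip\noindent\textit{Step 2. The fundamental harmonic.}
Take $B(x)=\sqrt\nu A(\nu(x-1))$, so that $\|f\|=1$. The amplitude of $S_me_{m+i}$ is
\[
k\sqrt{\theta_i}\,A\big(\theta_i(k^2t-i)\big),\qquad\theta_i=\frac\nu{m+i}=\theta+O(R/\nu).
\]
Let $Q(z)=R^{-1/2}\sum_{i<R}z^i$. By \eqref{echo}, and by the same computation with $\nu$ in place of $m$,
\[
W_k[m,\theta,\cos]\approx S_mD^mQ(D)f_k,\qquad W_k\approx S_\nu D^\nu Q(D)f_k .
\]
By \eqref{RL},
\[
\lim_{k\to\infty}\big\|(F(D)^n-D^\mu)Q(D)f_k\big\|^2=\frac1{2\pi}\int_{-\pi}^\pi\big|F(e^{\ii s})^n-e^{\ii\mu s}\big|^2|Q(e^{\ii s})|^2ds .
\]
We have $|F(e^{\ii s})|\le1$ and $F(e^{\ii s})=e^{\ii s/(2\alpha)}+O(s^2)$. Hence
\[
|F(e^{\ii s})^n-e^{\ii\mu s}|\le C(ns^2+|s|),
\]
which tends to zero uniformly on $|s|\le R^{-7/8}$. The Fej\'er kernel $|Q|^2$ has mass $O(R^{-1/8})$ outside this set. The integral therefore tends to zero as $R\to\infty$. It follows that $\K^nW_k[m,\theta,\cos]\approx S_{-\mu}W_k$, and so
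\begin{equation}\label{st2}
C_{\phi^*}\K^nW_k[m,\theta,\cos]\approx W_k .
\end{equation}

\medskip\noindent\textit{Step 3. The higher harmonics.}
Write $F(z)^n=\sum_lp_lz^l$. Fix $\rho>1$ so close to $1$ that
\[
\max_{|z|=\rho}|F|=F(\rho)\le\rho^{5/(8\alpha)} .
\]
This is possible because $F'(1)=1/(2\alpha)$ and $F$ maps the circle $|z|=\rho$ to the circle with diameter $[F(-\rho),F(\rho)]$. Cauchy's estimate gives
\begin{equation}\label{tail}
\sum_{l>3\mu/2}|p_l|\le C\rho^{-\mu/4}.
\end{equation}

Fix $h\ge3$. The train $W_k[m,\theta,\cos(h\,\cdot)]$ is a sum of $R$ functions $S_me_{j,\vartheta}$, for suitable $B$ and $\vartheta$. In the $i$th one, $j=h^{2/3}(m+i)$ and $e_{j,\vartheta}$ is supported in $m\le k^2t\le m+i+1/2$.

By \eqref{echo}, up to $o(1)$, applying $D^l$ dilates this support by the factor $1+l/j$. Since $3^{-2/3}<1/2$, for large $R$ the resulting translated chirp is supported in $0\le k^2t\le R+l/2$. If $l\le3\mu/2$, this set lies in $0\le k^2t<\mu$, which $\phi^*$ skips. The terms with $l>3\mu/2$ are controlled by \eqref{tail} and \eqref{norm}. Thus
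\begin{equation}\label{st3}
C_{\phi^*}\K^nW_k[m,\theta,\cos(h\,\cdot)]\approx0 .
\end{equation}

Set $\mathcal P_k=C_{\phi^*}\K^nC_\phi$. All factors are contractions. By \eqref{norm}, truncating the Fourier series of $\psi$ produces an error that is small independently of $R$. The lemma now follows from \eqref{st1}, \eqref{st2} and \eqref{st3}.
\end{proof}

\subsection{Changing the shape of a signal}

The signal $b$ in Proposition~\ref{p:transfer} is arbitrary. To extract a prescribed component from it, we write a rank-one operator as a signed average of time changes.

\begin{lemma}\label{l:conv}
Let $u,v\in C_c^\infty(-\Lambda,\Lambda)$ be nonzero, with $\int u=0$. Put $P(t)=\int_{-\infty}^tu$ and $\mathfrak m=\|u\|_\infty\|v\|_\infty+\|P\|_\infty\|v'\|_\infty$. For all $b,\chi\in L^2(\R)$, there is a time change $\phi$ of size at most $4\Lambda$ such that
\[
|\langle C_\phi b,\chi\rangle|\ge\frac{|\langle b,u\rangle|\,|\langle v,\chi\rangle|}{24\Lambda\mathfrak m}.
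\]
\end{lemma}

\begin{proof}
For $|h|\le3\Lambda$ and $|t|\le\Lambda$, put $\phi_h^0(t)=2t+h$, and define $\phi_h(t)$ by
\[
\phi_h(t)+\frac{v(t)P(\phi_h(t))}{2\mathfrak m}=2t+h .
\]
The left side is an increasing function of $\phi_h(t)$, and differentiation gives $\phi_h'\ge(2-\frac12)/(1+\frac12)=1$. The two maps agree at $t=\pm\Lambda$. Extend both with slope $1$. They are then time changes of size at most $4\Lambda$.

For fixed $|t|\le\Lambda$, substitute $s=\phi_h(t)$. This variable ranges over $[2t-3\Lambda,2t+3\Lambda]\supset[-\Lambda,\Lambda]$, and $dh=\big(1+v(t)u(s)/(2\mathfrak m)\big)\,ds$. Therefore
\[
\int_{-3\Lambda}^{3\Lambda}\big(C_{\phi_h}b-C_{\phi_h^0}b\big)\,dh=\frac{\langle b,u\rangle}{2\mathfrak m}\,v .
\]
Pair this identity with $\chi$. The signed average has total mass $12\Lambda$, so one of its time changes satisfies the inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:transfer}]
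Write $u_k\xrightarrow{c}u_k^*$ if, for all large $k$ and every $b$, some word $\W$ satisfies $|\langle\W b,u_k^*\rangle|\ge c|\langle b,u_k\rangle|$, and these words form a bounded family, uniformly in $b$. Such relations can be composed, and their constants multiply.

Call $u\in C_c^\infty(-\Lambda,\Lambda)$ \emph{$(\Lambda,K)$-flat} if
\[
k^3\Big\|\int_{-\infty}^\cdot u\Big\|_\infty+\|u\|_\infty+k^{-3}\|u'\|_\infty\le K\Lambda^{-1/2}.
\]
Suppose that $u_k$ and $v_k$ are $(\Lambda,K)$-flat with $\Lambda=O(k^{-2})$, and that $\int u_k=0$. Suppose also that $|\langle\W_kv_k,u_k^*\rangle|\ge c$ for a bounded family $\W_k$. Lemma~\ref{l:conv}, applied with $\chi=\W_k^*u_k^*$, gives
\begin{equation}\label{rule}
u_k\xrightarrow{\,c/(24K^2)\,}u_k^* .
\end{equation}

Choose $B$ so that $\langle f,g\rangle\ne0$, which is possible because $g$ is even and nonzero. Let $\check e_1(t)=e_1(-t)$. Since $f$ is even, $\check e_1=D^{-1}f_k+o(1)$. The following families are flat, with constants independent of large $k$:
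\begin{itemize}
\item $g_k$, with $\Lambda=Ck^{-3}$;
\item $e_1$ and $\check e_1$, with $\Lambda=Ck^{-2}$;
\item $W_k$, with $\Lambda=Rk^{-2}$ and a constant $K_0$ independent of $R$.
\end{itemize}
For the last two items, the bound on the primitive follows by integration by parts, which also shows that each complete pulse has integral $O(k^{-\infty})$. Subtracting a negligible multiple of a bump function, we may assume that $e_1$ and $W_k$ have integral zero. Enlarging $\Lambda$ by a bounded factor preserves flatness, with a larger constant.

Let $c_0=1/(48K_0^2)$ and $J=\lfloor\ell^{-3/2}\rfloor$. In Lemma~\ref{l:pump}, $\gamma^J\to1$ and $\Theta_1:=\theta^J\to\infty$ as $\ell\to0$. Fix $\ell$ so that $\gamma^J\ge3/4$, $\Theta_1\geq2$ and $c_0\ge\Theta_1^{-\delta/2}$. Then fix $R$ so large that $J$ applications of that lemma give a bounded family with $\langle\W_kW_k,W_{\Theta_1k}\rangle\ge1/2$.

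We now apply \eqref{rule} four times:
\[
\begin{array}{c|c|c|c}
\text{relation}&v_k&\W_k&\text{correlation}\\\hline
g_k\xrightarrow{c_1}e_1&g_k&\K&\to F'(0)\langle g,f\rangle\\
e_1\xrightarrow{c_2}W_k&W_k&\text{identity}&\to1\\
W_k\xrightarrow{c_0}W_{\Theta_1k}&W_k&\text{as above}&\ge1/2\\
W_k\xrightarrow{c_3}g_k&\check e_1&\K&\to F'(0)\langle g,f\rangle
\end{array}
\]
The first and last limits follow from \eqref{echo} and \eqref{RL}. The positive constants $c_1,c_2,c_3$ may depend on $R$, which is now fixed.

Use the third relation $n$ times and each of the others once. With $\Theta=\Theta_1^n$, we obtain $g_k\xrightarrow{c}g_{\Theta k}$ with $c=c_1c_2c_3\Theta^{-\delta/2}$. For large $n$, both $c\ge\Theta^{-\delta}$ and $\Theta^\delta\ge2$ hold. The last operator applied is $\K$. Merging consecutive time changes and inserting identities puts the word in the required form.
\end{proof}

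\section{Proof of Theorem \ref{th:main}}\label{s4}

We return to the original unit of time. All delays in this section are smooth and nonincreasing, with $\tau(0)=M$ and $\tau\ge\tau_*$. Thus \eqref{glob} and Lemma~\ref{l:short} hold with common constants for all data with $E(0)<r^2$.

Call $(\tau,t_0)$ a \emph{stage} if $t_0\ge-\tau_*/2$ and $\tau$ is constant on $[t_0+\tau_*/2,\infty)$. The next lemma realizes the words of Section~\ref{s3} in the nonlinear system.

\begin{lemma}\label{l:real}
Given $N$, there are $T_0,C>0$, independent of the datum, with the following property. Let $T\le T_0$, and let $(\tau,t_0)$ be a stage with trace $a$ and $\inf\tau\ge\tau_*+3NT^{1/6}$. Let $\W=\K C_{\phi_N}\cdots\K C_{\phi_1}$, with time changes of size at most $T$, and put
\[
b_0=1_{(-T,(N+1)T)}\,a(t_0+\cdot).
\]
Then there is a stage $(\tilde\tau,\tilde t)$ such that $\tilde\tau=\tau$ on $[0,t_0+\tau_*/2]$,
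\[
\inf\tilde\tau\ge\inf\tau-3NT^{1/6},\qquad\tau_*/2\le\tilde t-t_0\le NM,
\]
and the corresponding trace satisfies
\[
\big\|\tilde a(\tilde t+\cdot)-(\beta/\alpha)^N\W b_0\big\|_{L^2(-T,T)}\le C\varepsilon T^{1/4}.
\]
\end{lemma}

\begin{proof}
Put $J_j=(-(j+1)T,(N+1-j)T)$ and $b_j=(\beta/\alpha)\K C_{\phi_j}b_{j-1}$. By causality, $C_{\phi_j}b_{j-1}$ and $b_j$ vanish to the left of $J_j$. We construct stages $(\tau_j,t_j)$ with traces $a_j$, starting from the given one, and estimate
\[
d_j=\|a_j(t_j+\cdot)-b_j\|_{L^2(J_j)} .
\]
Note that $d_0=0$. Suppose that stage $j-1$ has been constructed, and let $\bar\tau$ be the final value of its delay.

\medskip\noindent\textit{Step 1. The input.}
Let $Z=\{t:\phi_j(t)\le-jT\}$, which is a left half-line. The function $C_{\phi_j}b_{j-1}$ vanishes on $Z$, and $\phi_j(J_j\setminus Z)\subset J_{j-1}$. By \eqref{glob} and averaging, there is $h\in[0,\sqrt T]$ with
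\[
\int_{J_j\cap Z}a_{j-1}\big(t_{j-1}+\phi_j(t)-h\big)^2dt\le C\varepsilon^2\sqrt T .
\]
The map $\phi=\phi_j-h1_Z$ is a time change of size at most $2\sqrt T$, and
\begin{equation}\label{input}
\|a_{j-1}(t_{j-1}+\phi(\cdot))-C_{\phi_j}b_{j-1}\|_{L^2(J_j)}\le d_{j-1}+C\varepsilon T^{1/4}.
\end{equation}

\medskip\noindent\textit{Step 2. The starting time.}
By \eqref{glob}, we can choose $t_j$ with $T^{1/6}\le t_{j-1}+\bar\tau-t_j\le2T^{1/6}$ such that, at time $s=t_j+\inf J_j$, the solution of stage $j-1$ lies in $H_0^1$ and
\[
\|\nabla U(s)\|\le C\varepsilon T^{-1/12}.
\]
For small $T_0$ we have $s>t_{j-1}+\tau_*/2$.

\medskip\noindent\textit{Step 3. The delay.}
Keep the old delay until time $s$. On $t_j+J_j$, set
\[
\tau_j(t_j+t)=t_j-t_{j-1}+t-\phi(t),
\]
and continue with the constant final value. The new values lie in $[\bar\tau-3T^{1/6},\bar\tau)$, so $\tau_j$ is nonincreasing. The delayed argument is $t_{j-1}+\phi(t)<s$. Thus the input on $t_j+J_j$ is $\beta a_{j-1}(t_{j-1}+\phi(t))$.

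The function $\tau_j$ is constant just before $s$. We can therefore smooth it by a one-sided mollifier, keeping it nonincreasing and unchanged up to $s$. As the mollifier shrinks, the inputs converge in $L^2(t_j+J_j)$. Indeed, the compositions are contractions, and convergence holds for continuous signals by dominated convergence. Hence \eqref{input} remains valid for the smoothed delay, with a larger $C$.

The new solution agrees with the old one up to time $s$. Lemma~\ref{l:short}, \eqref{input} and $|\beta|<\alpha$ give
\[
d_j\le d_{j-1}+C\varepsilon\big(T^{1/4}+T^{1/3}T^{-1/12}\big)\le d_{j-1}+C\varepsilon T^{1/4}.
\]
After $N$ steps the lemma follows, since $(-T,T)\subset J_N$.
\end{proof}

We next show that a short boundary pulse forces a large elevation.

\begin{lemma}\label{l:amp}
For $k>\max\{1,1/L\}$ and $t_0>k^{-3}$,
\[
|\langle a(t_0+\cdot),g_k\rangle|\le Ck^{1/p-1/2}\sup_{|t-t_0|\le k^{-3}}\|\eta(t)\|_{L^p}+C\varepsilon k^{-3/2}.
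\]
\end{lemma}

\begin{proof}
Choose $\chi\in C_c^\infty(-1,1)$ with $\chi(y)=y^4/24$ near $0$. Put
\[
\Xi(t,x)=k^{-4}g_k(t-t_0)\chi(k(x-L)),\qquad\varphi_1=-\Xi_t,\qquad\varphi_2=\Xi_{xxx}.
\]
At $x=L$ we have $\varphi_1=\varphi_{1,x}=\varphi_2=0$ and $\varphi_{2,x}=g_k(t-t_0)$.

Test the two equations of \eqref{sys} against $\varphi_1$ and $\varphi_2$, respectively, and add. This is justified by approximation with classical solutions of \eqref{open}. Since $\varphi_{2,t}+\varphi_{1,xxx}=0$, we obtain
\begin{align*}
\langle a(t_0+\cdot),g_k\rangle={}&-\iint\eta\,(\varphi_{1,t}+\varphi_{2,xxx})\\
&-\iint\Big[(\omega+\eta\omega)\varphi_{1,x}+\Big(\eta+\frac{\omega^2}2\Big)\varphi_{2,x}\Big].
\end{align*}
The test functions are supported in a rectangle with sides $2k^{-3}$ and $k^{-1}$. In the first integral, the factor multiplying $\eta$ is $O(k^{7/2})$. In the second, $\varphi_{1,x}$ and $\varphi_{2,x}$ are $O(k^{3/2})$. H\"older's inequality and \eqref{glob} finish the proof.
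\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Choose $\delta>0$ with $3\delta<1/2-1/p$. Let $\Theta,N,C_0$ be given by Proposition~\ref{p:transfer}, with $C_0\ge1$, and set $\beta_0=\alpha\Theta^{-\delta/N}$. Let $k_*$ be a large number, independent of the datum, to be fixed below.

\medskip\noindent\textit{Step 1. The data.}
Put $t_0=-\tau_*/2$. Let $\mathcal O$ consist of the data for which
\begin{equation}\label{seed}
|\langle h_0(t_0+\cdot),g_{k_0}\rangle|>k_0^{-3\delta}E(0)^{1/2}\quad\text{for some }k_0\ge k_* .
\end{equation}
This set is open and invariant under nonzero multiples. It is also dense. Indeed, for any $\kappa>0$, adding one of $\pm\kappa g_{k_0}(\cdot-t_0)$ to $h_0$ gives \eqref{seed} when $k_0$ is large.

\medskip\noindent\textit{Step 2. Iteration.}
Fix a datum in $\mathcal O$ with $E(0)<r^2$. Put $k_n=\Theta^nk_0$ and $T_n=C_0k_n^{-2}$. For large $k_*$, we have $T_n\le T_0$ for all $n$, where $T_0$ now denotes the threshold of Lemma~\ref{l:real} on the right side, and
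\[
3N\sum_{n\geq0}(C_0k_n^{-2})^{1/6}\le M-\tau_* .
\]
Start from the constant delay $M$ and the time $t_0$. Given the $n$th stage, with time $t_n$ and trace $a_n$, apply Proposition~\ref{p:transfer} with $k=k_n$ to the signal $b_0$ of Lemma~\ref{l:real}, taking $T=C_0k_n^{-2}$. Realize the resulting word by that lemma. This defines the next stage.

The numbers $m_n=|\langle a_n(t_n+\cdot),g_{k_n}\rangle|$ satisfy
\[
m_{n+1}\ge|\beta/\alpha|^N\Theta^{-\delta}m_n-C\varepsilon k_n^{-1/2}\ge\Theta^{-2\delta}m_n-C\varepsilon k_n^{-1/2}.
\]
If $m_n\ge\varepsilon k_n^{-3\delta}$, the first term on the right is at least $2\varepsilon k_{n+1}^{-3\delta}$. Since $3\delta<1/2$, the second is at most $\varepsilon k_{n+1}^{-3\delta}$ in absolute value when $k_*$ is large. By \eqref{seed} and induction,
\begin{equation}\label{mn}
m_n\ge\varepsilon k_n^{-3\delta}\qquad(n\ge0).
\end{equation}

\medskip\noindent\textit{Step 3. Conclusion.}
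Later stages do not change the delay before $t_n+\tau_*/2$, and $t_n\to\infty$. The stages therefore define a smooth nonincreasing delay with values in $[\tau_*,M]$. Theorem A gives the decay of its energy, and its trace satisfies \eqref{mn}.

By Lemma~\ref{l:amp}, for large $n$ there is $s_n$ with $|s_n-t_n|\le k_n^{-3}$ and
\[
\|\eta(s_n)\|_{L^p}\ge c\,\varepsilon\,k_n^{1/2-1/p-3\delta}.
\]
Since $s_n\le nNM$ and $k_n\ge\Theta^n$, this proves \eqref{growth}.
\end{proof}

\section{Proof of Theorem \ref{th:pos}}\label{s5}

Constants may now depend on the datum and the delay, but not on $T$ or $h$. Write $\Delta_hu=u(\cdot+h)-u$ for $0<h\le h_1$, where $h_1$ is small. Let $\phi(t)=t-\tau(t)$, extended affinely to a $C^1$ function on $\R$. Then $\phi'\ge1-d$, and $w=\beta a\circ\phi$ vanishes for $t<0$ and near $t=0$. By the inequality between arithmetic and geometric means, \eqref{gain} implies $|\beta|<\alpha\sqrt{1-d}$.

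\medskip\noindent\textit{Step 1. Differences in time.}
Apply \eqref{lin} and \eqref{bil} to $U-U(0)$ on $(0,h)$. The input is zero and $U(0)\in C_c^\infty$. After absorbing the nonlinear term, we get
\begin{equation}\label{start}
\|U(h)-U(0)\|+\|\Delta_ha\|_{L^2(-\infty,0)}\le Ch .
\end{equation}

Let $V=\Delta_hU$. The equations and \eqref{glob} give $U_t\in L^2(0,\infty;H^{-2})$, so $\|V\|_{L^2(0,\infty;H^{-2})}\le Ch$. By \eqref{split},
\[
\|V\|^2\le C\mu^2\|\nabla V\|^2+C\mu^{-1}\|V\|_{H^{-2}}\|\nabla V\| .
\]
Taking $\mu=h^{1/3}$ yields $\int_0^\infty\|V\|^2\le Ch^{2/3}$.

The function $V$ solves \eqref{open} with input $\Delta_hw$ and source $-\Delta_h\N(U)$. After one integration by parts, the source terms in \eqref{id1} and \eqref{id2} are bounded, for any $\kappa>0$, by
\[
C\|\nabla V\|\,\|V\|_{L^\infty}\sup_t\|U\|\le C\|\nabla V\|^{3/2}\|V\|^{1/2}\le\kappa\|\nabla V\|^2+C_\kappa\|V\|^2 .
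\]
Thus \eqref{id1} and \eqref{start} give
\[
\|V(t)\|^2+\alpha\int_0^t(\Delta_ha)^2\le\frac1\alpha\int_0^t(\Delta_hw)^2+2\kappa\int_0^t\|\nabla V\|^2+C_\kappa h^{2/3}.
\]
Identity \eqref{id2} bounds $\int_0^T\|\nabla V\|^2$ by a constant times
\[
\sup_{[0,T]}\|V\|^2+\int_0^T\big((\Delta_ha)^2+(\Delta_hw)^2\big)+h^{2/3}.
\]
Combining these bounds and renaming $\kappa$, we obtain
\begin{align}
\|\Delta_hU\|_{\B(0,T)}&\le C\big(\|\Delta_hw\|_{L^2(0,T)}+h^{1/3}\big),\label{d1}\\
\alpha\|\Delta_ha\|_{L^2(0,T)}&\le(1+\kappa)\|\Delta_hw\|_{L^2(0,T)}+C_\kappa h^{1/3}.\label{d2}
\end{align}

\medskip\noindent\textit{Step 2. Regularity of the input.}
Let $\sigma=3/10$ and
\[
[u]_T^2=\iint_{t<t'<T,\ t'-t<h_1}\frac{|u(t')-u(t)|^2}{(t'-t)^{1+2\sigma}}\,dt\,dt' .
\]
Since $\sigma<1/3$, \eqref{start} and \eqref{d2} give $\alpha[a]_T\le(1+\kappa)[w]_T+C_\kappa$. We claim that
\begin{equation}\label{comp}
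[a\circ\phi]_T\le K[a]_{\phi(T)}+C\qquad\text{with }|\beta|K<\alpha .
\end{equation}

In case (i), substitute $s=\phi(t)$ and $s'=\phi(t')$. This introduces the factor
\[
\frac{\big((s'-s)/(t'-t)\big)^{1+2\sigma}}{\phi'(t)\phi'(t')}\le(1+\kappa)\phi'(t)^{2\sigma-1}\le\frac{1+\kappa}{1-d},
\]
provided that $h_1$ is small, by uniform continuity. Pairs with $s'-s\ge h_1$ contribute at most $C\|a\|^2$. This proves \eqref{comp} for small $\kappa$.

In case (ii), we use $|x-y|^2\le2\big|x|x|-y|y|\big|$. Composition with an increasing map does not increase total variation. So, for $u\in H^1(\R)$,
\[
\|\Delta_h(u\circ\phi)\|^2\le2h\operatorname{Var}(u|u|)\le4h\|u\|\,\|u'\|.
\]
Also, $\|u\circ\phi\|\le(1-d)^{-1/2}\|u\|$. Composition with $\phi$ therefore maps the Besov space $B^{1/2}_{2,1}$ to $B^{1/2}_{2,\infty}$. By real interpolation with $L^2$ \cite{BL}, it is bounded on $H^\sigma(\R)$ with norm at most $C_1(1-d)^{-1/2}$, where $C_1$ is absolute.

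Apply this to the even reflection of $a|_{(-\infty,\phi(T))}$ about $\phi(T)$. The $H^\sigma$ norm of that reflection is at most $C_2[a]_{\phi(T)}+C\|a\|$, with $C_2$ absolute. This proves \eqref{comp} when $c_*$ is small enough.

In both cases, $[a]_T\le\rho[a]_{T-\tau_*}+C$ for some $\rho<1$. Since $[a]_0<\infty$, the seminorms $[a]_T$ and $[w]_T$ are bounded in $T$. Hence $w\in H^\sigma(\R)$, and \eqref{d1} yields $\|\Delta_hU\|_{\B(0,\infty)}\le Ch^\sigma$.

\medskip\noindent\textit{Step 3. The amplitude.}
Put $U_h(t)=h^{-1}\int_t^{t+h}U$. The difference $U_{2h}-U_h=(2h)^{-1}\int_t^{t+h}\Delta_hU$ is $O(h^\sigma)$ in $L^2$ and $O(h^{\sigma-1/2})$ in $H_0^1$. It is therefore $O(h^{\sigma-1/4})=O(h^{1/20})$ in $L^\infty$. Summing over dyadic scales gives $\|U(t)-U_h(t)\|_{L^\infty}\le Ch^{1/20}$.

On the other hand, \eqref{glob} gives $\|U_h(t)\|_{L^\infty}\le Ch^{-1/4}e^{-\lambda t/2}$. The choice $h=h_1e^{-\lambda t}$ completes the proof.\qed

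\section{Concluding remarks}\label{s6}

\begin{enumerate}
\item The threshold $\beta_0$ depends on $p$, and the proof gives no useful numerical value for it. For smooth data, Theorem~\ref{th:pos}(ii) shows that some lower bound on $|\beta|/\alpha$ is necessary. We do not determine the exact ratio at which the amplitude can first become unbounded.

\item The delay in Theorem~\ref{th:main} is adapted to the datum and has increasingly steep drops. We do not decide whether an example exists with $\dot\tau$ bounded. Periodic $C^1$ delays satisfying \eqref{tau}, including the one in the numerical experiments of \cite{Src}, fall under Theorem~\ref{th:pos}(i).

\item The proof detects the large values of $\eta$ within a distance $k_n^{-1}$ of the controlled endpoint. These scales lie outside the long-wave regime in which the system approximates water waves. The result concerns the equations \eqref{sys} and the estimates that are possible for them.
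\end{enumerate}

\end{document}
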